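# On the Limits of Gradient Norm in Generalization Bounds: A Matching Lower Bound for Every Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Gat, Adi, Schwing and Hazan bound the generalization gap on Gaussian classes using the expected squared input gradient and a KL term. We determine how far such a bound can be improved, for each network separately. Rotating the first layer in the $d$ noise directions of the data changes no quantity in their bound, so the bound must cover the worst rotation. For every Lipschitz loss and every first layer of width $h\le d/3$, we show that this worst gap is of order $\sqrt{d/m}\int_0^\infty\sqrt{\mathcal I(\varepsilon)}\,d\varepsilon$, up to a term of lower order in the sample size $m$. Here $\mathcal I(\varepsilon)$ is the information that a noisy linear view of one input must carry to predict the loss within $\varepsilon$. The constants are universal. It follows that the optimal gradient-based complexity is the trace norm $\operatorname{tr}(\mathbb E\nabla\ell\nabla\ell^\top)^{1/2}$, taken in the noise directions. It can improve the leading term by a factor $\sqrt h$, and it is attained for every spectrum.

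## 1 Introduction

The input gradient of a deep net is easy to measure and is often read as a sign of how well the net generalizes. Gat et al. [1] gave this practice a theoretical basis. For Gaussian classes they proved a PAC-Bayesian bound of order $\sqrt{g\,KL/m}$, where $g$ bounds the expected squared input gradient of the loss. Consider a first layer with $h$ units and $d$ inputs. A posterior that shrinks the prior variance of each weight by a constant factor has a KL term of order at least $hd$, which gives the rate $\sqrt{ghd/m}$. This leaves open whether the rate is correct for a given network, and which property of the gradient decides the matter.

We answer both questions using a symmetry. Rotate the first layer in the directions orthogonal to the class means. The risk, the gradient norm, the Frobenius and spectral norms of the weights, and the KL divergence to an isotropic prior do not change. A uniform bound built from these quantities must therefore cover the largest gap among the rotated copies. We denote the expectation of this largest gap by $\mathrm{Gap}_m$, and prove that for large $m$
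$$
\mathrm{Gap}_m\asymp J\sqrt{\frac dm},\qquad J=\int_0^\infty\sqrt{\mathcal I(\varepsilon)}\,d\varepsilon .
$$
The upper layers are arbitrary, and the loss need not be convex or smooth.

We begin with a Poincaré inequality for rotations (Lemma 3.2), which turns a noisy view of the input into a cover of the rotated losses (Lemma 3.3). We then prove a converse using the angles between random subspaces (Lemma 3.5). Together they show that the metric entropy of the rotated losses is of order $d\,\mathcal I(\varepsilon)$ at every scale, up to constant changes of scale. Finally we pass from the entropy to the gap, and from $J$ to the gradient.

**Our contributions:** (1) We prove a lower bound for every loss, and a matching upper bound for every Lipschitz loss (Theorem 3.6). (2) We place $J$ between the trace norms of the input gradient and of a smoothed input gradient (Theorem 3.7). The two are comparable for calibrated linear models with bounded rows (Corollary 3.8). (3) We give a PAC-Bayesian bound that attains this limit and charges no KL for the orientation of the first layer (Theorem 3.9). (4) We construct examples that determine the best bound for every gradient spectrum, and show that the lower-order term is needed (Section 4).

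## 2 Background

A network $w=(W,v)$ has loss $\ell(w,x,y)=\hat\ell_v(Wx,y)\ge0$. The first layer $W$ has $h$ rows, and $v$ collects the biases and all later layers. We write $L_D(w)$ for the risk and $L_S(w)$ for the empirical risk on $m$ independent samples. The letters $c,C$ denote positive universal constants, and $\log_+=\max(\log,0)$.

We assume that $x=(x_0,\sigma_yz)$, where $z\sim\mathcal N(0,I_d)$ is independent of $\omega=(x_0,y)$. The law of $\omega$ is arbitrary. Gaussian classes $\mathcal N(\mu_y,\sigma_y^2I)$ have this form, with $x_0$ the component of $x$ in the span of the means. A covariance shared by all classes reduces to this case by whitening.

Split $W=[W_0,W_1]$ accordingly and put $f(z,\omega)=\ell(w,x,y)$. We assume that $f$ is square integrable and continuous in $z$, and write $\|f\|$ for its $L^2$ norm. It depends on $z$ only through the projection $P_Vz$ onto a subspace $V$ of dimension $\min(h,d)$.

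### 2.1 PAC-Bayesian bounds and rotations

**Theorem 2.1** (Gat et al. [1, Theorem 3.5]). *Let the classes be Gaussian and the loss be smooth and balanced across labels. Suppose that $L_D(w)\le b$ and $\mathbb E|\sigma_y\nabla_x\ell|^2\le g$ for all $w$. Fix a prior $p$ and $0<\lambda\le m$. With probability at least $1-\delta$, every posterior $q$ satisfies*
$$
\mathbb E_q[L_D-L_S]\le\frac{\lambda e^bg}{2m}+\frac{KL(q\|p)+\log(1/\delta)}{\lambda}.
$$

For $R\in O(d)$, let $w_R$ be the network with $W_1$ replaced by $W_1R^\top$. Its loss is $f_R(z,\omega)=f(R^\top z,\omega)$, and its risk equals that of $w$. Define
$$
\mathrm{Gap}_m(f)=\mathbb E\sup_{R\in O(d)}\big[L_D(w_R)-L_S(w_R)\big].
$$
Suppose that $0\le f\le T$, and that a number $B$ bounds the gaps of all $w_R$ simultaneously with probability at least $1/2$. McDiarmid's inequality gives $B\ge\mathrm{Gap}_m(f)-T/\sqrt m$. Thus $\mathrm{Gap}_m$ limits every rotation-invariant uniform bound.

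The same limit applies to sufficiently narrow Gaussian posteriors. Indeed, adding $\mathcal N(0,\eta^2)$ noise to the entries of $W$ changes the averaged loss by at most $\eta\sqrt h\,|x|\operatorname{Lip}(\hat\ell_v)$, uniformly in $R$.

### 2.2 Gaussian processes in high dimension

Let $\mathcal A$ be a compact subset of $L^2$. Its Gaussian width $\mathcal G(\mathcal A)$ is the expected supremum of a centered Gaussian process with $\mathbb E(Z_a-Z_{a'})^2=\|a-a'\|^2$. Let $N(\varepsilon)$ be the smallest size of an $\varepsilon$-net of $\mathcal A$ contained in $\mathcal A$.

**Theorem 2.2** (Dudley, Fernique, Sudakov; see [2, Chapters 5 and 6]).

1. *$\mathcal G(\mathcal A)\le C\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon$. Moreover, every $\varepsilon_0$-net $\mathcal F\subset\mathcal A$ satisfies $\mathcal G(\mathcal A)\le\mathcal G(\mathcal F)+C\int_0^{\varepsilon_0}\sqrt{\log N(\varepsilon)}\,d\varepsilon$.*
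2. *If a group of isometries acts transitively on $\mathcal A$, then $\mathcal G(\mathcal A)\ge c\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon$.*
3. *An $\varepsilon$-separated set $\mathcal F$ has $\mathcal G(\mathcal F)\ge c\,\varepsilon\sqrt{\log|\mathcal F|}$.*

From now on $\mathcal A=\{f_R:R\in O(d)\}$, on which $O(d)$ acts transitively by isometries. To pass to finite samples we use the following comparison, proved in Appendix A. Here $\mathbb E_S$ denotes the sample average.

**Lemma 2.3.** *Let $\mathcal F$ be a finite set of functions with values in $[0,T]$ and a common mean. Then*
$$
\frac{\mathcal G(\mathcal F)}{2\sqrt m}-\frac{T\log|\mathcal F|}{m}\le\mathbb E\max_{\phi\in\mathcal F}(\mathbb E\phi-\mathbb E_S\phi)\le\frac{2\mathcal G(\mathcal F)}{\sqrt m}+\frac{4T\log|\mathcal F|}{m}.
$$

## 3 Matching bounds with Gaussian channels

A *channel* is a symmetric matrix $0\prec\Theta\preceq I$. It outputs
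$$z'=(I-\Theta)^{1/2}z+\Theta^{1/2}\xi,$$
where $\xi$ is an independent standard Gaussian vector. Given $z'$, the input $z$ is Gaussian with covariance $\Theta$. The mutual information between $z$ and $z'$ is $\iota(\Theta)=\frac12\log\det\Theta^{-1}$. The error in predicting the loss from the output is $\mathrm{mmse}_f(\Theta)=\mathbb E\operatorname{Var}(f\mid z',\omega)$. We define
$$
\mathcal I_f(\varepsilon)=\inf\{\iota(\Theta):\mathrm{mmse}_f(\Theta)\le\varepsilon^2\},\qquad J(f)=\int_0^\infty\sqrt{\mathcal I_f(\varepsilon)}\,d\varepsilon .
$$

When $f$ has a square-integrable gradient in $z$, we also define
$$
M_f=\mathbb E\big[\nabla_zf\,\nabla_zf^\top\big],\qquad\widetilde M_f=\int_0^1\mathbb E\big[\nabla_zf(z,\omega)\,\nabla_zf(z_\rho,\omega)^\top\big]d\rho,
$$
where $z_\rho=\rho z+\sqrt{1-\rho^2}\,\xi$. Both matrices are positive semidefinite. In the setting of Theorem 2.1 we have $\operatorname{tr}M_f\le g$.

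**Lemma 3.1.** *Let $\Theta$ have eigenvalues $\theta_i$. In its eigenbasis, expand $f=\sum_\alpha f_\alpha(\omega)H_\alpha(z)$ in orthonormal Hermite polynomials. Put $c_\alpha=\mathbb Ef_\alpha^2$ and $\alpha\cdot\theta=\sum_i\alpha_i\theta_i$. Then*
$$
\mathrm{mmse}_f(\Theta)\le\sum_\alpha c_\alpha\min(1,\alpha\cdot\theta)\le2\,\mathrm{mmse}_f(\Theta).\tag{1}
$$
*If the gradient is square integrable, then also*
$$
\operatorname{tr}(\Theta\widetilde M_f)\le\mathrm{mmse}_f(\Theta)\le\operatorname{tr}(\Theta M_f).\tag{2}
$$

*Proof.* Since $\mathbb E[H_\alpha(z)\mid z']=\prod_i(1-\theta_i)^{\alpha_i/2}H_\alpha(z')$, we have
$$\mathrm{mmse}_f(\Theta)=\sum_{\alpha\ne0}c_\alpha\Big(1-\prod_i(1-\theta_i)^{\alpha_i}\Big).$$
The bracket is at most $\min(1,\alpha\cdot\theta)$. It is at least $1-e^{-\alpha\cdot\theta}\ge\frac12\min(1,\alpha\cdot\theta)$. This proves (1).

The bracket is also at least $\max\{\theta_i:\alpha_i>0\}\ge\alpha\cdot\theta/|\alpha|$. From $\partial_iH_\alpha=\sqrt{\alpha_i}H_{\alpha-e_i}$ and $\int_0^1\rho^{|\alpha|-1}d\rho=1/|\alpha|$ we get
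$$\operatorname{tr}(\Theta M_f)=\sum_\alpha c_\alpha\,\alpha\cdot\theta,\qquad\operatorname{tr}(\Theta\widetilde M_f)=\sum_{\alpha\neq0}c_\alpha\frac{\alpha\cdot\theta}{|\alpha|}.$$
This proves (2). ∎

**1) From a channel to a cover:** A rotation at distance $\eta$ from the identity can move a typical input by $\eta\sqrt d$. Its effect on the loss nevertheless has a dimension-free bound. For a matrix $A$ we write $|A|=(A^\top A)^{1/2}$.

**Lemma 3.2.** *If $f$ has a square-integrable gradient, then $\|f_O-f\|^2\le2\operatorname{tr}(|I-O|\,M_f)$ for every $O\in O(d)$.*

*Proof.* Fix $\omega$. Identify the Hermite component of $f$ of degree $n$ isometrically with a symmetric tensor $A_n\in(\mathbb R^d)^{\otimes n}$. The corresponding component of $f_O$ is $O^{\otimes n}A_n$. For a symmetric matrix $B$,
$$\mathbb E_z\langle\nabla f,B\nabla f\rangle=\sum_n\langle A_n,B^{(n)}A_n\rangle,$$
where $B^{(n)}$ is the sum of the $n$ operators that apply $B$ to a single tensor factor.

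Diagonalize $O$ unitarily over $\mathbb C$. Then $O^{\otimes n}$ and $|I-O|^{(n)}$ are simultaneously diagonal. Their eigenvalues are $\zeta_1\cdots\zeta_n$ and $\sum_j|1-\zeta_j|$, where the $\zeta_j$ are eigenvalues of $O$. Since $|\zeta_j|=1$,
$$|1-\zeta_1\cdots\zeta_n|^2\le2|1-\zeta_1\cdots\zeta_n|\le2\sum_j|1-\zeta_j|.$$
Hence $|(I-O^{\otimes n})A_n|^2\le2\langle A_n,|I-O|^{(n)}A_n\rangle$. Sum over $n$ and average over $\omega$. ∎

**Lemma 3.3.** *For every $\varepsilon>0$ we have $\log N(6\varepsilon)\le6d\,\mathcal I_f(\varepsilon)$.*

*Proof.* Fix a channel with $\mathrm{mmse}_f(\Theta)\le\varepsilon^2$ and work in its eigenbasis. Let $\theta_1,\dots,\theta_r$ be the eigenvalues that are at most $1/2$.

We first build the cover. The first $r$ columns of $R\Theta^{-1}$ form a point of the convex body
$$\{X\operatorname{diag}(\theta_1,\dots,\theta_r)^{-1}:X\in\mathbb R^{d\times r},\ \|X\|_{op}\le1\}.$$
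This body contains the unit ball of the operator norm, and its volume is larger by the factor $\prod_{i\le r}\theta_i^{-d}$. By volume comparison, a maximal $1$-separated set of these points has size at most
$$\prod_{i\le r}(3/\theta_i)^d\le\prod_{i\le r}\theta_i^{-3d}\le e^{6d\,\iota(\Theta)}.$$
Choose one rotation for each point of this set.

For any $R,R'$, the last $d-r$ columns of $(R-R')\Theta^{-1}$ have operator norm at most $4$. So for every $R$ there is a chosen $R'$ with $\|(R-R')\Theta^{-1}\|_{op}\le5$. With $O=R'^\top R$, this says $|I-O|^2\preceq25\Theta^2$. The square root is operator monotone, so $|I-O|\preceq5\Theta$.

Now write $f=f^{lo}+f^{hi}$, where $f^{lo}$ contains the Hermite terms with $\alpha\cdot\theta\le1$. By (1),
$$\operatorname{tr}(\Theta M_{f^{lo}})+\|f^{hi}\|^2\le2\varepsilon^2.$$
Lemma 3.2 and the Cauchy–Schwarz inequality give
$$
\|f_R-f_{R'}\|=\|f_O-f\|\le\sqrt{10\operatorname{tr}(\Theta M_{f^{lo}})}+2\|f^{hi}\|\le\sqrt{28}\,\varepsilon\le6\varepsilon .
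$$
Take the infimum over $\Theta$. ∎

**2) From a cover to a channel:** If $f_R$ is close to $f$, then the loss can be predicted from the projection of $z$ onto $RV$. The next lemma shows that a random $RV$ rarely reveals directions of $V$ with high precision.

**Lemma 3.4.** *Let $d\ge3h$ and let $R$ be Haar distributed. Let $\theta_1,\dots,\theta_h$ be the squared sines of the principal angles between $V$ and $RV$. With $a=(d-2h+1)/2$ and $\kappa=1/2500$,*
$$\mathbb E\exp\Big(\frac a2\sum_{i\le h}\log_+\frac{\kappa}{\theta_i}\Big)\le2.$$

*Proof.* Note that $a\ge1$ and $h\le2a$. In random order, the $\theta_i$ have a density on $(0,1)^h$ proportional to
$$\prod_i\theta_i^{a-1}(1-\theta_i)^{-1/2}\prod_{i<j}|\theta_i-\theta_j|.$$
This is the null law of canonical correlations [3, Section 11.3]. Given the other coordinates, $\theta_i$ therefore has density $Z^{-1}t^{a-1}(1-t)^{-1/2}\prod_{j\ne i}|t-\theta_j|$.

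For any $u$, the average of $\log|t-u|$ over $t\in[\frac12,1]$ is at least $-\log(4e)$. Restricting the normalizing integral to this interval and applying Jensen's inequality gives
$$Z\ge2^{-a}(4e)^{-h}\ge237^{-a}.$$
On $(0,\kappa]$ the conditional density is thus at most $\sqrt2\cdot237^at^{a-1}$. Hence
$$
\mathbb E\big[\max(1,\kappa/\theta_i)^{a/2}\,\big|\,(\theta_j)_{j\ne i}\big]\le1+\frac{2\sqrt2}{a}(237\kappa)^a\le1+\frac{0.3}{a}.
$$
Removing one factor at a time bounds the expectation of the product by $e^{0.3h/a}\le e^{0.6}<2$. ∎

**Lemma 3.5.** *If $d\ge3h$, then $\log N(\varepsilon)\ge\frac d{12}\,\mathcal I_f(71\varepsilon)$ for every $\varepsilon>0$.*

*Proof.* All $\varepsilon$-balls centered in $\mathcal A$ have the same Haar measure. So the event $\|f_R-f\|\le\varepsilon$ has probability at least $1/N(\varepsilon)$.

The conditional covariance of $P_Vz$ given $P_{RV}z$ is $P_V(I-P_{RV})P_V$. Its eigenvalues on $V$ are the $\theta_i$ of Lemma 3.4. Extend it by the identity on $V^\perp$ to a channel $\Theta$. Under either observation, $P_{RV}z$ or the output of $\Theta$, the vector $P_Vz$ is conditionally Gaussian with the same covariance, and its conditional mean has the same law. Since $f_R$ is a function of $(P_{RV}z,\omega)$,
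$$\mathrm{mmse}_f(\Theta)=\mathbb E\operatorname{Var}(f\mid P_{RV}z,\omega)\le\|f-f_R\|^2.$$

Replace each $\theta_i$ by $\min(1,\theta_i/\kappa)$. By (1), this multiplies the error by at most $2/\kappa\le71^2$. On our event we therefore have
$$\mathcal I_f(71\varepsilon)\le\frac12\sum_{i\le h}\log_+\frac\kappa{\theta_i}.$$
Lemma 3.4 and Markov's inequality give $1/N(\varepsilon)\le2e^{-a\mathcal I_f(71\varepsilon)}$. Since $a\ge d/6$, the claim follows when $N(\varepsilon)\ge2$.

If $N(\varepsilon)=1$, every $f_R$ is within $\varepsilon$ of $f$. Choosing $RV\perp V$ gives $\mathrm{mmse}_f(I)\le\varepsilon^2$, so $\mathcal I_f(71\varepsilon)=0$. ∎

**3) From the entropy to the gap:** We can now prove the main result.

**Theorem 3.6.** *In the lower bounds below, assume $d\ge3h$. The upper bounds hold for every $h$.*

*(a) Let $0\le f\le T$ be $K$-Lipschitz in $z$, and put $\mathrm{Rem}_m=\frac{Thd}{m}\log(e+Km/T)$. Then*
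$$
c\,J(f)\sqrt{\frac dm}-C\,\mathrm{Rem}_m\le\mathrm{Gap}_m(f)\le C\,J(f)\sqrt{\frac dm}+C\,\mathrm{Rem}_m .
$$
*For the lower bound, the Lipschitz condition can be replaced by $\operatorname{tr}M_f\le K^2$.*

*(b) If $0\le f\le T$, then for all $m$ and $\varepsilon>0$,*
$$\mathrm{Gap}_m(f)\ge c\min\Big\{\varepsilon\sqrt{d\,\mathcal I_f(\varepsilon)/m},\ \varepsilon^2/T\Big\}.$$

*(c) Every loss, bounded or not, satisfies $\liminf_m\sqrt{m/d}\,\mathrm{Gap}_m(f)\ge cJ(f)$. If $f$ is Lipschitz in $z$ and $\mathbb Ef^3<\infty$, then also $\limsup_m\sqrt{m/d}\,\mathrm{Gap}_m(f)\le CJ(f)$.*

*Proof.* Theorem 2.2 and Lemmas 3.3 and 3.5 give
$$c\sqrt d\,J(f)\le\mathcal G(\mathcal A)\le C\sqrt d\,J(f).\tag{3}$$

(a) For the upper bound, take an $\eta$-net of $\{RP_V\}$ in operator norm, with $\eta=T/(Km)$ and at most $(1+2/\eta)^{hd}$ points. Every $R$ has a net point $R'$ with $|f_R-f_{R'}|\le K\eta|z|$ pointwise. Restricting the supremum to the net therefore changes $\mathrm{Gap}_m$ by at most $T\sqrt d/m$. Apply Lemma 2.3 and (3).

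For the lower bound, consider the channel equal to $\min(1,\varepsilon^2/K^2)I$ on $V$ and to $I$ on $V^\perp$. By (2) it shows that $\mathcal I_f(\varepsilon)\le h\log_+(K/\varepsilon)$. Lemma 3.3 then gives $\log N(\varepsilon)\le6hd\log_+(6K/\varepsilon)$. Let $\mathcal F$ be a smallest $(T/m)$-net of $\mathcal A$. Both $T\log|\mathcal F|/m$ and $\int_0^{T/m}\sqrt{\log N(\varepsilon)}\,d\varepsilon$ are at most $C\,\mathrm{Rem}_m$. Apply Theorem 2.2(1), Lemma 2.3 and (3).

(b) We may assume that $\mathcal I_f(\varepsilon)>0$, so $\varepsilon<T$. Let $\mathcal F$ be a maximal $(\varepsilon/71)$-separated subset of $\mathcal A$, and put $n=\log|\mathcal F|$. Lemma 3.5 gives $n\ge d\,\mathcal I_f(\varepsilon)/12$, and in particular $n\ge\log2$. By Theorem 2.2(3) and Lemma 2.3, there is a universal $c_1\le1/2$ with
$$\mathrm{Gap}_m\ge2c_1\varepsilon\sqrt{n/m}-Tn/m.$$
This is at least $c_1\varepsilon\sqrt{n/m}$ once $m\ge m_0=\lceil T^2n/(c_1\varepsilon)^2\rceil$. Averaging over leave-one-out samples shows that $\mathrm{Gap}_m$ is nonincreasing in $m$. For $m<m_0$ we thus have $\mathrm{Gap}_m\ge\mathrm{Gap}_{m_0}\ge c\varepsilon^2/T$.

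(c) For finite $\mathcal F\subset\mathcal A$, the central limit theorem and boundedness of second moments give $\liminf\sqrt m\,\mathrm{Gap}_m\ge\mathcal G(\mathcal F)$. Take the supremum over $\mathcal F$ and use (3).

For the upper bound, note that
$$\mathrm{Gap}_m(f)\le\mathrm{Gap}_m(\min(f,T))+\mathbb E(f-T)_+ .$$
Truncation does not increase conditional variances, so it does not increase $J$. Apply (a) with $T=m^{1/3}$, for which $\mathbb E(f-T)_+\le m^{-2/3}\,\mathbb Ef^3$. ∎

**4) From information to gradients:** It remains to see how much of $J$ the input gradient determines.

**Theorem 3.7.** *If $f$ has a square-integrable gradient, then*
$$\tfrac1{11}\operatorname{tr}\widetilde M_f^{1/2}\le J(f)\le2\operatorname{tr}M_f^{1/2}.$$

*Proof.* For $M\succeq0$ let $r_M(\varepsilon)=\inf\{\iota(\Theta):\operatorname{tr}(\Theta M)\le\varepsilon^2\}$. By (2), $r_{\widetilde M_f}\le\mathcal I_f\le r_{M_f}$. It suffices to show that
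$$\frac1{4e}\operatorname{tr}M^{1/2}\le\int_0^\infty\sqrt{r_M(\varepsilon)}\,d\varepsilon\le2\operatorname{tr}M^{1/2}.\tag{4}$$
Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $M^{1/2}$, padded with zeros. Put $D(u)=\inf\{\sqrt{\operatorname{tr}(\Theta M)}:\iota(\Theta)\le u\}$. By Fubini's theorem, the integral in (4) equals $\int_0^\infty D(u)\,du/(2\sqrt u)$.

Let $n-1<u\le n$. A channel with $\iota(\Theta)\le u$ has fewer than $n$ eigenvalues below $e^{-2}$. Hence
$$D(u)^2\ge e^{-2}\sum_{i\ge n}s_i^2\ge e^{-2}n\,s_{2n-1}^2.$$
The interval $(n-1,n]$ contributes at least $s_{2n-1}/(2e)$. Summing over $n$ gives the lower bound.

For the upper bound, take $\theta_i=\min(1,i/u)^2$ in the eigenbasis of $M$. Then $\iota(\Theta)=\sum_i\log_+(u/i)\le u$, so
$$D(u)\le\Big(\sum_is_i^2\min(1,i/u)^2\Big)^{1/2}.$$
The right side is a norm of the sequence $s$, and $s=\sum_n(s_n-s_{n+1})\mathbf 1_{[1,n]}$. The norm of $\mathbf 1_{[1,n]}$ is at most $\sqrt n\min(1,n/u)$, whose integral against $du/(2\sqrt u)$ is $2n$. Finally, $\sum_n2n(s_n-s_{n+1})=2\sum_ns_n$. ∎

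Since $M_f$ has rank at most $h$,
$$\sqrt{\operatorname{tr}M_f}\le\operatorname{tr}M_f^{1/2}\le\sqrt{h\operatorname{tr}M_f}.$$
The rate $\sqrt{ghd/m}$ corresponds to the right endpoint, where the gradient is spread evenly over $h$ directions.

### 3.1 Linear models

Consider the negative log-likelihood loss with predicted probabilities $\pi=\operatorname{softmax}(Wx+v)$, on Gaussian classes with $\sigma_y=\sigma$. The model is *calibrated* if $\mathbb P(y=j\mid\pi)=\pi_j$ for all $j$. For example, the Bayes predictor based on any linear projection of $x$ is a calibrated linear model.

**Corollary 3.8.** *Suppose the model is calibrated and the rows of $\sigma W_1$ have norm at most $\beta$. Then*
$$\frac{\operatorname{tr}M_f^{1/2}}{11\sqrt{1+\beta^2}}\le J(f)\le2\operatorname{tr}M_f^{1/2}.$$

*Proof.* Let $a_j$ be the rows of $\sigma W_1$. Then $\nabla_zf=\sum_j\pi_ja_j-a_y$ and $\nabla_z^2f=\operatorname{Cov}_{j\sim\pi}(a_j)\preceq\beta^2I$. Calibration gives $M_f=\mathbb E\nabla_z^2f$, and so $\mathbb E(\nabla_z^2f)^2\preceq\beta^2M_f$.

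Fix a direction $u$, and let $\psi_n$ be the Hermite components of $\psi=\langle u,\nabla_zf\rangle$. We have shown that $\sum_nn\|\psi_n\|^2=\mathbb E|\nabla_z\psi|^2\le\beta^2\|\psi\|^2$. By Jensen's inequality,
$$u^\top\widetilde M_fu=\sum_n\frac{\|\psi_n\|^2}{n+1}\ge\frac{\|\psi\|^2}{1+\beta^2}=\frac{u^\top M_fu}{1+\beta^2}.$$
Now apply Theorem 3.7. ∎

For bounded $\beta$ and $d\ge3h$, Theorem 3.6(c) shows that each such model has $\mathrm{Gap}_m\asymp\operatorname{tr}M_f^{1/2}\sqrt{d/m}$ as $m\to\infty$. The constants do not depend on the number of classes.

### 3.2 Non-linear models

We now let all weights depend on the data. Two networks differ by a rotation exactly when they have the same *shape* $\bar w=(v,W_0,W_1W_1^\top)$. We write $\bar q$ for the law of the shape under a posterior $q$.

**Theorem 3.9.** *Suppose the loss $f^w$ of each network is Lipschitz in $z$, with a constant that may depend on $w$. Fix $T>0$, $0<\lambda\le m/T$ and a prior $\bar p$ on shapes. With probability at least $1-\delta$, every posterior $q$ satisfies*
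$$
\begin{aligned}
\mathbb E_q[L_D-L_S]\le{}&C\,\mathbb E_q[J(f^w)]\sqrt{\frac dm}+\frac\lambda m\mathbb E_q\operatorname{Var}(f^w)+\frac{KL(\bar q\|\bar p)+\log(1/\delta)}\lambda\\
&+\mathbb E_q\big[C\,\mathrm{Rem}_m(w)+\mathbb E(f^w-T)_+\big].
\end{aligned}
$$

*Proof.* We use Bousquet's inequality [4]. Let $Z$ be the supremum of the sample sums over a countable class of centered functions that are at most $1$ and have variance at most $\nu$. Then for $t\ge0$,
$$\log\mathbb Ee^{t(Z-\mathbb EZ)}\le(m\nu+2\mathbb EZ)(e^t-1-t).$$

Let $G(\bar w)$ be the largest gap of $\min(f^w,T)$ over rotations. It depends only on the shape, and by continuity countably many rotations suffice. Apply the inequality with $Z=mG/T$ and $t=\lambda T/m\le1$. Since $e^t-1-t\le t^2$,
$$\log\mathbb Ee^{\lambda G}\le3\lambda\,\mathbb EG+\lambda^2\operatorname{Var}(f^w)/m.$$
Thus $\phi(\bar w)=\lambda G-3\lambda\mathbb EG-\lambda^2\operatorname{Var}(f^w)/m$ satisfies $\mathbb Ee^{\phi}\le1$ for each shape.

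By Markov's inequality, $\mathbb E_{\bar p}e^\phi\le1/\delta$ with probability at least $1-\delta$. On this event, the Donsker–Varadhan formula gives $\mathbb E_{\bar q}\phi\le KL(\bar q\|\bar p)+\log(1/\delta)$ for all $q$. Finally, $L_D-L_S\le G+\mathbb E(f^w-T)_+$, and Theorem 3.6(a) bounds $\mathbb EG$. ∎

For balanced losses on Gaussian classes, the Poincaré inequality gives $\operatorname{Var}(f^w)\le\mathbb E|\sigma_y\nabla_x\ell|^2$. The second and third terms then have the form of Theorem 2.1. The difference is that the $hd$ entries of $W_1$ enter the KL term only through an $h\times h$ Gram matrix. Their orientation may be any function of the training set. Its leading cost is at most $C\operatorname{tr}M_{f^w}^{1/2}\sqrt{d/m}$, and the Lipschitz constant appears only inside a logarithm.

## 4 Examples

**The trace norm cannot be improved:** Take $s_1,\dots,s_h\ge0$ and the ReLU loss $f=\sum_is_i|z_i|$. It has the same distribution in every class, so it is balanced. Here $M_f=\operatorname{diag}(s_i^2)$ and $\widetilde M_f=(1-2/\pi)M_f$. For $d\ge3h$, Theorems 3.6(c) and 3.7 give
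$$\mathrm{Gap}_m\asymp\Big(\sum_is_i\Big)\sqrt{d/m}\qquad\text{as }m\to\infty.$$
So the trace norm is attained for every spectrum. The choices $s_i=h^{-1/2}$ and $s_i=2^{-i}$ share a first layer and have gradient norms of the same order. Their gaps are of order $\sqrt{hd/m}$ and $\sqrt{d/m}$, respectively.

**Exploding gradients:** When the gradient is large compared with the range of the loss, the optimal bound is a truncation of the integral in (4).

**Proposition 4.1.** *Let $T>0$ and let $M\succeq0$ have rank at most $h$. Put $J_T(M)=\int_0^T\sqrt{r_M(\varepsilon)}\,d\varepsilon$. Every loss with values in $[0,T]$ and $M_f=M$ has $J(f)\le J_T(M)$. With two equally likely classes, some such loss has $J(f)\ge J_T(M)/\sqrt{12}$.*

*Proof.* The upper bound holds because $\mathcal I_f\le r_M$, and $\mathcal I_f(\varepsilon)=0$ for $\varepsilon\ge T$.

For the lower bound, put $B=\sqrt8M^{1/2}/T$ and $\varphi(z)=z^\top Bz/2$. Let $f=\frac T2(1+\cos\varphi)$ on the first class and $f=\frac T2(1+\sin\varphi)$ on the second. Then $M_f=T^2B^2/8=M$.

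Let $z^1,z^2$ be conditionally independent copies of $z$ given the output of a channel $\Theta$. The vectors $u=(z^1-z^2)/\sqrt2$ and $u'=(z^1+z^2)/\sqrt2$ are independent Gaussians, with covariances $\Theta$ and $2I-\Theta\succeq I$. Also $\varphi(z^1)-\varphi(z^2)=u^\top Bu'$. Therefore
$$
1-\frac{8\,\mathrm{mmse}_f(\Theta)}{T^2}=\mathbb Ee^{iu^\top Bu'}\le\mathbb Ee^{-|Bu|^2/2}=\det(I+B\Theta B)^{-1/2}\le\Big(1+\frac{8\operatorname{tr}(\Theta M)}{T^2}\Big)^{-1/2}.
$$
By concavity, $1-(1+8t)^{-1/2}\ge\frac23\min(1,t)$. Hence $\mathrm{mmse}_f(\Theta)\ge\frac1{12}\min(T^2,\operatorname{tr}(\Theta M))$. It follows that $\mathcal I_f(\varepsilon/\sqrt{12})\ge r_M(\varepsilon)$ for $\varepsilon<T$. Integrate over $\varepsilon$. ∎

If $\operatorname{tr}M=g$, then $r_M(\varepsilon)\le h\log_+(\sqrt g/\varepsilon)$. Equality holds for a flat spectrum, by Hadamard's inequality and the AM–GM inequality. So the best leading term that uses only $g$ and $T$ is of order
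$$T\sqrt{\frac{hd\,\log(1+g/T^2)}{m}}.$$
For $g\le T^2$ this is $\sqrt{ghd/m}$, the rate obtained from Theorem 2.1. Beyond that point the gradient norm matters only logarithmically.

**The remainder is needed:** A network can memorize training points in regions that average gradients do not see.

**Proposition 4.2.** *Let $d\ge\max\{3h,64\log(hdm)\}$. There is a $\sqrt h$-Lipschitz ReLU loss with values in $[0,1]$ such that $\operatorname{tr}M_f^{1/2}\le1/(dm)$ and*
$$\mathrm{Gap}_m(f)\ge c\min\Big\{1,\frac{hd}{m\log(hdm)}\Big\}.$$

*Proof.* Put $\tau=2\sqrt{\log(hdm)}$ and $f=\big(1-\sum_{j\le h}(z_j-\tau)_+\big)_+$. Both $\operatorname{tr}M_f$ and $1-\mathbb Ef$ are at most $he^{-\tau^2/2}=h/(hdm)^2$. The bound on the trace norm follows.

Let $n=\lfloor d/(16\tau^2)\rfloor\ge1$. Divide $\min(m,hn)$ samples into at most $h$ groups of sizes $n_j\le n$. Choose the columns $R_j$ of $R$ in order: project the mean $\bar z$ of group $j$ onto the orthogonal complement of the earlier columns, and normalize. Complete $R$ arbitrarily.

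Then $n_j\langle R_j,\bar z\rangle^2$ is chi-squared with $d-j+1\ge2d/3$ degrees of freedom. By the Paley–Zygmund inequality it exceeds $d/3$ with probability at least $1/12$. For a sample $z$ in the group, $z-\bar z$ is symmetric and independent of $(\bar z,R_j)$. So with probability at least $1/24$,
$$\langle R_j,z\rangle\ge\sqrt{d/(3n)}\ge\tau+1,$$
in which case $f_R(z)=0$. Consequently
$$\mathrm{Gap}_m\ge\frac{\min(m,hn)}{24m}-\frac h{(hdm)^2}\ge\frac{\min(m,hn)}{25m}.\qquad∎$$

## 5 Related work

Input-gradient bounds of the form in [1] were developed further by Casado et al. [5], who average the gradient norm under the posterior. Both works combine a scalar gradient norm with the KL divergence of all weights. The question of replacing worst-case Lipschitz constants by averages goes back to Bartlett et al. [6]. Chaining was combined with PAC-Bayesian analysis by Audibert and Bousquet [7].

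The closest work on data-dependent projections is by Montanari and Zhou [8]. For fixed $h$ and proportional $m$ and $d$, they give inner and outer bounds on the empirical laws of $h$-dimensional projections of Gaussian data, and show that the Wasserstein radius is of order $\sqrt{hd/m}$. Zhou et al. [9] obtain sharp Moreau envelope bounds for one output from Gordon's inequality, and asymptotic matrix versions of that inequality have recently appeared [10, 11]. Vector contraction [12] and isoperimetry [13] give upper bounds through worst-case Lipschitz constants. Several of these results give exact constants or remain informative when $m<hd$, which our upper bound does not. To our knowledge, none of them gives matching bounds for each individual loss with constants independent of $h$ and $d$.

For $h=1$, the Gaussian process on $\mathcal A$ is a mixed spherical spin glass, whose ground state energy is known as $d\to\infty$ [14]. On general compact groups, the reduction of such processes to an entropy integral is classical [15]. Our contribution is the evaluation of this entropy in Lemmas 3.3 and 3.5.

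Several ingredients are borrowed. The upper bound in (2) is the conditional Poincaré inequality used for active subspaces [16], and $\widetilde M_f$ comes from the Gaussian covariance identity. The function $r_M$ is the Gaussian rate–distortion function, and (4) is a variant of Stechkin's lemma. The definition of $\mathcal I_f$ is close to the Gaussian information bottleneck [17], with the loss as the target. Lemma 2.3 uses Lindeberg's method with a soft maximum, as in [18], and resembles Talagrand's comparison of Bernoulli and Gaussian processes [19].

## 6 Discussion and future work

We have identified, for each network, the leading term that a rotation-invariant uniform bound must contain, and we have given a bound that attains it. Gat et al. suggested that deep nets generalize because they contract their input. Theorem 3.6 makes one version of this precise. The amount by which the orientation of the first layer can overfit is determined by how little information about the noise suffices to predict the loss.

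The results have three limits. First, the lower bound concerns uniform bounds, and a particular training algorithm may avoid the worst rotation. Second, it requires $d\ge3h$. Some restriction is necessary, since a loss that depends only on $|z|$ is unchanged by rotations. It would be interesting to know whether the formula holds for all widths once $|z|$ is revealed together with the channel output. Third, the model of [1] allows diagonal covariances that differ between classes. These break the symmetry, and the optimal bound in that case remains open.

## References

[1] I. Gat, Y. Adi, A. Schwing, T. Hazan. On the importance of gradient norm in PAC-Bayesian bounds. NeurIPS, 2022.

[2] R. van Handel. *Probability in High Dimension*. Lecture notes, Princeton, 2016.

[3] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[4] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.

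[5] I. Casado, L. Ortega, A. Pérez, A. Masegosa. PAC-Bayes-Chernoff bounds for unbounded losses. NeurIPS, 2024.

[6] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.

[7] J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.

[8] A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

[9] L. Zhou, F. Koehler, P. Sur, D. Sutherland, N. Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. NeurIPS, 2022.

[10] A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. arXiv:2612.20278.

[11] A convex Gaussian min-max theorem for matrix variables. arXiv:2612.44434.

[12] A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.

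[13] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.

[14] W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.*, 2017.

[15] M. Marcus, G. Pisier. *Random Fourier Series with Applications to Harmonic Analysis*. Princeton, 1981.

[16] P. Constantine, E. Dow, Q. Wang. Active subspace methods in theory and practice. *SIAM J. Sci. Comput.*, 2014.

[17] G. Chechik, A. Globerson, N. Tishby, Y. Weiss. Information bottleneck for Gaussian variables. *JMLR*, 2005.

[18] S. Chatterjee. A simple invariance theorem. Preprint, 2005.

[19] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

## Appendix A: Proof of Lemma 2.3

Evaluate $Y_\phi=(\mathbb E\phi-\phi)/T$ at one sample. This gives a centered random vector $Y$ indexed by $\mathcal F$, whose coordinates differ by at most $1$. Let $Z$ be a centered Gaussian vector with the same covariance, so that $\mathbb E\max_\phi Z_\phi=\mathcal G(\mathcal F)/T$.

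Fix a probability distribution on $\mathcal F$ and write $\langle\cdot\rangle$ for its average. For a centered random vector $X$, put
$$\Phi(X)=\mathbb E\log\langle e^X\rangle=\mathbb E\log(1+A),\qquad A=\langle e^U-1-U\rangle,\quad U=X-\langle X\rangle.$$
Let $\nu_\phi=\mathbb E(Y_\phi-\langle Y\rangle)^2\le1$. We claim that
$$\Phi(Y/4)\le\frac{\langle\nu\rangle}{16}\le\Phi(Z/2)\le\frac{\langle\nu\rangle}4\le\Phi(Y).\tag{5}$$

The two outer inequalities follow from $u^2/3\le e^u-1-u\le u^2$ on $[-1,1]$. The first also uses $\log(1+t)\le t$, and the last uses $\log(1+t)\ge3t/4$ on $[0,1/3]$.

For $X=Z/2$, each $U_\phi$ is Gaussian with variance $s_\phi=\nu_\phi/4\le1/4$. Thus $\mathbb EA=\langle e^{s/2}-1\rangle$ lies between $\langle s\rangle/2$ and $\langle s\rangle$. This gives the third inequality. Next,
$$\mathbb E(e^{U_\phi}-1-U_\phi)^2=e^{2s}-2(1+s)e^{s/2}+1+s,\qquad s=s_\phi.$$
This is a power series in $s$ with nonnegative coefficients, because $(e^u-1-u)^2$ has nonnegative Taylor coefficients. It vanishes at $0$ and is below $0.07$ at $s=1/4$. By convexity it is at most $s/2$ on $[0,1/4]$. Jensen's inequality gives $\mathbb EA^2\le\langle s\rangle/2$, so
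$$\Phi(Z/2)\ge\mathbb EA-\tfrac12\mathbb EA^2\ge\langle s\rangle/4=\langle\nu\rangle/16.$$
This proves (5).

Let $\Psi(x)=\log\sum_\phi e^{x_\phi}$. For fixed $x$ we have $\mathbb E\Psi(x+X)=\Psi(x)+\Phi(X)$, where $\Phi$ uses weights proportional to $e^{x_\phi}$. Let $Y_1,\dots,Y_m$ be independent copies of $Y$. Replacing one summand at a time and applying (5) yields
$$\mathbb E\Psi\Big(\frac14\sum_iY_i\Big)\le\mathbb E\Psi\Big(\frac{\sqrt m}2Z\Big)\le\mathbb E\Psi\Big(\sum_iY_i\Big).$$
The lemma follows from $\max_\phi x_\phi\le\Psi(x)\le\max_\phi x_\phi+\log|\mathcal F|$ after multiplying by $T/m$. ∎
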